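# The Limits of Soft Thresholding by Auxiliary Variables in Model-Free Feature Screening

Claude

*Autonomous unpublished manuscript*

Sure independent ranking and screening retains a predictor when its utility exceeds those of $d$ artificial auxiliary variables. The known error bound for this rule assumes that inactive and auxiliary variables are exchangeable. In this article, we determine how far that assumption can be removed when the response is continuous, all columns are standardized, and $d\to\infty$. Call an auxiliary law valid if every predictor independent of the response, whatever its distribution, is retained with probability at most $\{1+o(1)\}/d$. We show that fair coin flips are valid whenever $\log d=o(n)$, with no moment condition on the predictors. Within this range, normal auxiliary variables are valid if and only if $\log d=o(n^{1/2})$. Moreover, once $\log d\gg n^{1/2}$, every fixed law that is not uniform on two points inflates the worst-case error by a factor of at least $\exp\{c(\log d)^2/n\}$. These results follow from a formula for the permutation tail of the utility that is uniform over all standardized columns throughout the moderate deviation zone.

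KEY WORDS: Auxiliary variables; Lower bound; Moderate deviations; Permanent; Permutation distribution.

## 1. INTRODUCTION

Feature screening ranks a very large number $p$ of predictors by a marginal utility and discards those near the bottom (Fan and Lv 2008). Zhu, Li, Li, and Zhu (2011, hereafter ZLLZ) introduced a utility that needs no regression model, and studied it for $\log p=o(n)$, where $n$ is the sample size. To choose a cutoff, they adapted the pseudo variables of Luo, Stefanski, and Boos (2006) and Wu, Boos, and Stefanski (2007). They append $d=p$ normal variables to the data and keep the predictors that outrank all of them. Their theorem 3 bounds the number of false selections under an exchangeability assumption, and they regard the choice of the normal law as inessential.

Real predictors do not share the law of the auxiliary variables, so exchangeability can hold only approximately. For a fixed number of auxiliary variables, Koka et al. (2026) proved that their law is asymptotically irrelevant in forward selection. When $d$ grows, however, the cutoff lies about $x=(2\log d)^{1/2}$ standard deviations into the tail. Calibration of $t$ statistics is known to break down at such levels (Fan, Hall, and Yao 2007; Liu and Shao 2014).

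For linear permutation statistics with bounded entries, Chen, Fang, and Shao (2013) obtained relative error bounds up to $x$ of order $n^{1/6}$. Liu, Liu, and Lu (2026) reached $n^{1/4}$ with a skewness correction. Liu, Shao, and Xu (2026) treated asymptotically normal doubly indexed statistics, and Kolassa and Robinson (2011) gave saddlepoint approximations for permutation tests of fixed dimension. For a binary predictor, the ZLLZ utility is a two-sample Cramér–von Mises statistic, whose logarithmic tail asymptotics are classical (Nikitin 1995). None of these results compares the tails generated by arbitrary columns. The closest precedents in spirit are the bounds of Efron (1969) and Pinelis (1994), which are uniform over the weights of a randomly signed sum.

In this article, we make that comparison for a continuous response and all $x\to\infty$ with $x=o(n^{1/2})$. Among all standardized columns, a column of fair coin flips has asymptotically the heaviest tail, and we compute the ratio of every other tail to it. Coin flips therefore calibrate the ZLLZ rule, for all predictors independent of the response, throughout the range $\log d=o(n)$. Within this range, every fixed law that is not a rescaled coin fails once $\log d\gg n^{1/2}$. With normal auxiliary variables, the rule can then retain more than any power of $n$ pure noise predictors, in a model that satisfies conditions (C1)–(C3) of ZLLZ. The proofs use the doubly centered expansion of permanents of Han and Niles-Weed (2024) and the Lebedev–Milin inequality.

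Section 2 sets up the problem and states the results. Section 3 works out three examples. The proofs are collected in the Appendix.

## 2. THRESHOLDING WITHOUT EXCHANGEABILITY

### 2.1 A General Framework

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$ and append auxiliary variables $X_{p+1},\ldots,X_{p+d}$. Every column, real or auxiliary, is standardized to lie in
$$\mathcal S_n=\Big\{a\in\mathbb R^n:\ \sum_i a_i=0,\ \sum_i a_i^2=n\Big\}.$$
The utility of the $k$th standardized column is
$$\tilde\omega_k=\frac1n\sum_{j=1}^n\Big\{\frac1n\sum_{i=1}^nX_{ik}\mathbf 1(Y_i<Y_j)\Big\}^2 .$$
A constant column receives utility zero. The soft thresholding rule of ZLLZ selects
$$\widehat{\mathcal A}_1=\{k\le p:\tilde\omega_k>C_d\},\qquad C_d=\max_{1\le l\le d}\tilde\omega_{p+l}.\tag{2.1}$$

Call a predictor *null* if it is independent of $Y$. Let $p_0$ be the number of null predictors, and let $V$ be the number of them in $\widehat{\mathcal A}_1$. We impose three conditions.

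(B1) The response $Y$ is univariate and has a continuous distribution function.

(B2) Before standardization, the auxiliary entries are independent draws from a law $G$, and are independent of the data.

(B3) As $n\to\infty$, $d\to\infty$ and $\log d=o(n)$.

Condition (B1) excludes ties, and we make no claim about discrete responses. In (B2), ZLLZ take $G$ to be normal. With $d=p$, Condition (B3) is their growth condition. No moments are assumed, and all laws may depend on $n$ unless they are called fixed.

Let $\alpha(F,G)$ be the probability that (2.1) selects a null predictor with law $F$. Exchangeability gives $\alpha(G,G)\le1/(d+1)$. We say that $G$ is *valid* if
$$\limsup_{n\to\infty}\ d\,\sup_F\alpha(F,G)\le1 .$$
We write Rad for the uniform law on $\{-1,1\}$.

### 2.2 A Measure of Distance From Coin Flips

It is convenient to rescale the utility as
$$U=2n\sin\{\pi/(2n)\}\,(n\tilde\omega)^{1/2}.$$
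For $a\in\mathcal S_n$, let $P_a(x)$ be the probability that $U>x$ when the column is a uniformly random permutation of $a$. Let $P_F(x)$ be the same probability for a null predictor with law $F$. Thus $P_F(x)$ is the mean of $P_a(x)$ over standardized samples $a$ from $F$.

Define
$$L(t)=\log\int_0^1e^{\sqrt2\,t\cos\pi s}\,ds,\qquad f_m(t)=\int_0^1\sqrt2\cos(\pi ms)\,e^{\sqrt2\,t\cos\pi s-L(t)}\,ds,$$
$$q(t)=\frac{t^2/2-L(t)}{t^4},\qquad g_m(t)=\frac{f_m(t)-tf_m'(0)}{t^2}.$$
By continuity, $q(0)=1/16$, $g_2(0)=\sqrt2/4$, and $g_m(0)=0$ for $m\ne2$. With $\theta=x/\sqrt n$ and $t_i=\theta a_i$, put
$$\Delta(a,x)=\sum_{i=1}^n(t_i^2-\theta^2)^2q(t_i),\qquad \Gamma(a,x)=\frac1x\sum_{i=1}^nt_i(t_i^2-\theta^2)g_2(t_i).$$
Lemma 1 in the Appendix shows that, with absolute implied constants,
$$\Delta\asymp\theta^4\sum_{i=1}^n\frac{(a_i^2-1)^2}{1+\theta^2a_i^2},\qquad \Gamma^2\le2\Delta.\tag{2.2}$$
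Hence $\Delta$ measures the distance of $a$ from a vector of signs, while $\Gamma$ is a truncated skewness. For a constant sample we set $\Delta=\infty$.

### 2.3 Theoretical Properties

Our first result concerns a single column.

**Theorem 1 (Uniform tail comparison).** Assume (B1), and let $x\to\infty$ with $x=o(n^{1/2})$. Then
$$P_{\rm Rad}(x)=\frac{2}{x\sqrt\pi}\exp\Big\{-\frac{x^2}2-\frac{x^4}{8n}+O\Big(\frac{x^6}{n^2}\Big)+o(1)\Big\},\tag{2.3}$$
$$\sup_{a\in\mathcal S_n}\Big|\frac{P_a(x)}{P_{\rm Rad}(x)}-\exp\Big\{-\Delta(a,x)+\frac{\Gamma^2(a,x)}6\Big\}\Big|\to0.\tag{2.4}$$
There are also absolute constants $C,c>0$ such that, for all large $n$ and all $a\in\mathcal S_n$,
$$P_a(x)\le Ce^{-c\Delta(a,x)}P_{\rm Rad}(x).\tag{2.5}$$
Both (2.4) and (2.5) remain true when $P_a(x)$ is replaced by the probability that $U\ge x$.

Formula (2.4) gives the exact asymptotic ratio when $\Delta$ is bounded, and (2.5) controls the ratio when $\Delta$ is large. By (2.2), the exponent in (2.4) lies between $-\Delta$ and $-2\Delta/3$. This identifies the least favorable predictor.

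**Corollary 1.** Under the conditions of Theorem 1, $\sup_FP_F(x)/P_{\rm Rad}(x)\to1$.

### 2.4 Thresholding Rule

We next characterize the valid auxiliary laws.

**Theorem 2 (Validity of coin flips).** Assume (B1)–(B3), and let $z$ be a standardized sample of size $n$ from $G$.

(a) The law $G$ is valid if and only if $\Delta\{z,(2\log d)^{1/2}\}\to0$ in probability.

(b) The law Rad is valid. For $G={\rm Rad}$, we have $C_d=\{2+o_P(1)\}\log d/(\pi^2n)$, and $E(V)\le\{1+o(1)\}p_0/d$ under any dependence among the predictors.

(c) If $G={\rm Rad}$, and the null predictors and $Y$ are mutually independent, then uniformly in $1\le r\le p$,
$$P(V\ge r)\le\Big(1-\frac r{p+d}\Big)^d+o(1).$$

Part (c) recovers the bound in theorem 3 of ZLLZ, up to $o(1)$, for independent null predictors with arbitrary and unequal laws. The next theorem shows that, up to location and scale, no other fixed law is valid over the same range. For a law with skewness $\gamma$ and kurtosis $\kappa$, define
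$$\iota(G)=(3\kappa-3-\gamma^2)/12 .$$
Pearson's inequality $\kappa\ge\gamma^2+1$ gives $\iota(G)\ge(\kappa-1)/6$. So $\iota(G)>0$ unless $G$ is uniform on two points.

**Theorem 3 (The root-$n$ barrier).** Assume (B1)–(B3), and let $G$ be fixed and nondegenerate.

(a) Suppose that $G$ is not uniform on two points and that $(\log d)^2/n\to\infty$. There is $c_G>0$ such that, for large $n$,
$$d\,\alpha({\rm Rad},G)\ge\exp\{c_G(\log d)^2/n\}.$$
Suppose also that $p_0\ge d/2$, the null predictors have law Rad, and they and $Y$ are mutually independent. Then $V\ge\exp\{c_G(\log d)^2/n\}$ with probability tending to one.

(b) Suppose that $G$ has a finite fourth moment and that $(\log d)^2/n\to\tau\in[0,\infty)$. Then
$$d\,\sup_F\alpha(F,G)\to e^{\tau\iota(G)} .$$
For each fixed nondegenerate $F$ with a finite fourth moment, $d\,\alpha(F,G)\to e^{\tau\{\iota(G)-\iota(F)\}}$.

In particular, under (B1)–(B3), the normal law is valid if and only if $\log d=o(n^{1/2})$.

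The lower bound concerns rule (2.1) with standardized auxiliary columns generated independently of the data. It does not apply to modified rules that inflate the cutoff, leave the auxiliary columns unscaled, or use permuted copies of the predictors.

## 3. EXAMPLES

**Example 1 (Failure of normal auxiliary variables).** Let $Y=X_1+\varepsilon$, where $X_1$ and $\varepsilon$ are standard normal. Let $X_2,\ldots,X_p$ have law Rad, and let $\varepsilon,X_1,\ldots,X_p$ be independent. Conditions (C1)–(C3) of ZLLZ hold. Use $d=p$ normal auxiliary variables, as they recommend.

Under exchangeability, their bound would give $P(V\ge r)\le e^{-r/2}$. For $\log p\sim n^{3/4}$, Theorem 3 instead gives $V\ge\exp(c\sqrt n)$ with probability tending to one. Their final selection contains $\widehat{\mathcal A}_1$ and so inherits this failure. With coin flips in place of the normal variables, $E(V)\le1$.

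**Example 2 (The critical window).** Table 1 evaluates the limits in Theorem 3(b). Normal auxiliary variables are liberal for the first three predictor laws and conservative for the last.

*Table 1. Limit of $d\,\alpha(F,G)$ when $(\log d)^2/n\to\tau$*

| Predictor law $F$ | $\iota(F)$ | $G$ normal | $G={\rm Rad}$ |
|---|---|---|---|
| Rad | $0$ | $e^{\tau/2}$ | $1$ |
| Uniform | $1/5$ | $e^{3\tau/10}$ | $e^{-\tau/5}$ |
| Binomial$(2,1/2)$ | $1/4$ | $e^{\tau/4}$ | $e^{-\tau/4}$ |
| Normal | $1/2$ | $1$ | $e^{-\tau/2}$ |
| Exponential | $5/3$ | $e^{-7\tau/6}$ | $e^{-5\tau/3}$ |

At $n=200$ and $d=2000$, the sizes in the simulations of ZLLZ, $e^{\tau/2}$ is about $1.16$. The formula thus predicts only a small effect there.

**Example 3 (The growth condition cannot be dropped).** Sort a column by $Y$, and let $S(s)$, $0\le s\le1$, interpolate its partial sums divided by $n$. Then $\tilde\omega=\int_0^1S^2+O(1/n)$.

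A standardized two-valued column has values $\lambda$ and $-1/\lambda$ for some $\lambda>0$. On an excursion of length $l$, the function $|S|$ lies below a triangle of height $l/(\lambda+1/\lambda)\le l/2$. The excursion therefore contributes at most $l^3/12$ to the integral. Hence coin flips always give $C_d\le1/12+O(1/n)$.

Now let $F$ be uniform on $\{-1,0,1\}$, and let $3$ divide $n$. With probability $3^{-n}$, the sorted column consists of three equal blocks in increasing order. Its utility then tends to $5/54>1/12$. For $d=4^n$ and large $n$, it follows that $d\,\alpha(F,{\rm Rad})\ge(4/3)^n$. Together with Theorem 3, this shows that no fixed law is valid at every growth rate. We leave open the exact behavior when $\log d\sim cn$ with $c$ small.

## APPENDIX: PROOFS

### Notation and Preliminary Lemmas

Throughout, $x\to\infty$, $\theta=x/\sqrt n\to0$, and $n$ is large. All error terms are uniform in $a\in\mathcal S_n$. Constants may depend on parameters that have been declared fixed. We often use $\sum_it_i=0$ and $\sum_it_i^2=n\theta^2=x^2$.

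Let $\sigma$ be a uniform permutation, and define $v$ by $v_{\sigma(i)}=a_i$. This vector represents the column sorted by $Y$. For $1\le m<n$, put
$$\phi_m(j)=\sqrt2\cos\frac{\pi m(j-1/2)}n,\qquad \xi_m=\xi_m(v)=\frac{\langle\phi_m,v\rangle}{\sqrt n},\qquad\rho_m=\frac{\sin^2\{\pi/(2n)\}}{\sin^2\{\pi m/(2n)\}}.$$
The vectors $\phi_m/\sqrt n$ form an orthonormal basis of $\mathbf 1^\perp$. The $j$th partial sum of $\phi_m$ is $\sin(\pi mj/n)/[\sqrt2\sin\{\pi m/(2n)\}]$. Orthogonality of the sines gives
$$U^2=\xi_1^2+R_0,\qquad R_0=\sum_{m\ge2}\rho_m\xi_m^2 .$$
We have $\rho_m\to m^{-2}$ for fixed $m$, $\rho_m\le1/3$ for $m\ge2$, and $\sum_{m>M}\rho_m\le3/M$. Write $\mathcal M(b)=Ee^{\langle b,v\rangle}$.

**Lemma 1.** We have $q(t)\asymp1/(1+t^2)$, $t^2q(t)\le1/2$, and $g_m^2\le2q$ for all $m\ge2$. Consequently (2.2) holds, and $\Delta\le x^2$ for large $n$.

*Proof.* Put $z=\sqrt2|t|$ and $r_m=I_m/I_0$, where $I_m$ is the modified Bessel function. Then $L(t)=\log I_0(z)$ and $|f_m(t)|=\sqrt2r_m(z)$. Also $r_m\le r_2$ and $f_m'(0)=0$ for $m\ge2$.

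The ratio of the coefficients of $z^{2k}$ in $I_2(z)/z^2$ and $I_0(z)$ is $1/\{4(k+1)(k+2)\}$, which decreases in $k$. So $r_2(z)/z^2$ decreases from $1/8$. The identity $I_0-I_2=2I_1/z$ now gives
$$t^4q(t)=\frac{z^2}4-\log I_0(z)=\int_0^z\frac s2\,r_2(s)\,ds\ge\frac{z^2r_2(z)}8\ge r_2^2(z).$$
This proves $q>0$ and $g_m^2\le2q$. The other claims about $q$ follow from $0\le L(t)\le\sqrt2|t|$. Cauchy–Schwarz gives $\Gamma^2\le2\Delta$. Finally, $\Delta\le x^2/2+Cn\theta^4\le x^2$. ∎

The next lemma adapts the expansion of Han and Niles-Weed (2024) to unequal column sums. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 2.** Let $K$ be a real $n\times n$ matrix with row means $1$ and column means $c_j\in[1/2,3/2]$. Put $\mathbf c=(c_j)$. If $\|K-\mathbf 1\mathbf c^{\rm T}\|_*\le\epsilon n$ with $\epsilon\le e^{-15}$, then
$$\Big|\frac{{\rm per}\,K}{n!}-\prod_jc_j\Big|\le C\epsilon^2,\qquad e^{-\|\mathbf c-\mathbf 1\|^2}\le\prod_jc_j\le e^{-\|\mathbf c-\mathbf 1\|^2/4}.$$

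*Proof.* The second assertion follows from $\sum_j(c_j-1)=0$ and the bounds $s-s^2\le\log(1+s)\le s-s^2/4$ for $|s|\le1/2$.

The matrix $K-\mathbf 1\mathbf c^{\rm T}$ has zero row and column sums. Its singular value decomposition $\sum_rs_ru_rw_r^{\rm T}$ therefore has unit vectors $u_r,w_r\perp\mathbf 1$. Let $\mathcal L_{\mathbf c}(w_1,\ldots,w_k)$ be the coefficient of $z_1\cdots z_k$ in $\prod_j\{c_j+\sum_lz_lw_l(j)\}$. Expanding the permanent gives
$${\rm per}\,K=\sum_{k=0}^n\frac{(n-k)!}{k!}\sum_{r_1,\ldots,r_k}s_{r_1}\cdots s_{r_k}\,\mathcal L_{\mathbf 1}(u_{r_1},\ldots,u_{r_k})\,\mathcal L_{\mathbf c}(w_{r_1},\ldots,w_{r_k}).$$
The term $k=0$ is $n!\prod_jc_j$, and the term $k=1$ vanishes.

For $k\ge2$, take complex $z_l$ with $|z_l|=k^{-1/2}$, and put $y=\sum_lz_lw_l$. Then $\sum_jy_j=0$ and $\|y\|^2\le k$. Using $|1+z|\le\exp({\rm Re}\,z+|z|^2/2)$ and $\sum_jy_j/c_j=\sum_jy_j(1/c_j-1)$, we obtain
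$$\prod_j|c_j+y_j|\le\exp\{-\|\mathbf c-\mathbf 1\|^2/4+2\|\mathbf c-\mathbf 1\|\|y\|+2\|y\|^2\}\le e^{6k}.$$
Cauchy's estimate bounds both $|\mathcal L_{\mathbf c}|$ and $|\mathcal L_{\mathbf 1}|$ by $k^{k/2}e^{6k}$. Since $n!/(n-k)!\ge(n/e)^k$ and $k!\ge(k/e)^k$, the $k$th term has modulus at most $n!(e^{14}\epsilon)^k$. Summing over $k\ge2$ completes the proof. ∎

**Lemma 3.** (a) For every $b\in\mathbb R^n$, $\mathcal M(b)\le\exp(n\|b\|_\infty^2)$.

(b) Fix $A,B\ge1$. Let $\|\psi\|_\infty\le B$ and $1-B\theta^2\le w_j\le1$, and put $h(t)=n^{-1}\sum_jw_je^{t\psi_j}$. Uniformly in $\psi$ and $w$,
$$\mathcal M(\theta\psi)\prod_jw_j\le\{1+o(1)\}\prod_{|t_i|\le A}h(t_i)\prod_{|t_i|>A}e^{B|t_i|}.\tag{A.1}$$
Suppose that all $|t_i|\le A$, and that $c_j=n^{-1}\sum_iw_je^{t_i\psi_j}/h(t_i)$ satisfies $\|\mathbf c-\mathbf 1\|\to0$. Then the two sides of (A.1) are asymptotically equal.

*Proof.* (a) We use the sign splitting found in Kim, Balakrishnan, and Wasserman (2022). The variables $b_{\sigma(i)}$ are negatively associated (Joag-Dev and Proschan 1983). In particular, the mean of a product of nonnegative functions of them, all monotone in the same direction, is at most the product of the means. Let $\bar b$ be the mean of the $b_j$, and split $\langle b,v\rangle=\sum_ia_i(b_{\sigma(i)}-\bar b)$ by the sign of $a_i$. Applying Cauchy–Schwarz, negative association, and Hoeffding's lemma in turn gives (a).

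(b) Put $K_{ij}=w_je^{t_i\psi_j}/h(t_i)$ if $|t_i|\le A$, and $K_{ij}=1$ otherwise. The left side of (A.1) is at most ${\rm per}\,K/n!$ times the two products on the right, with equality if all $|t_i|\le A$.

Since $|K_{ij}-1|\le C(|t_i|+\theta^2)$, the column means are $1+O(\theta)$. On rows with $|t_i|\le A$,
$$K_{ij}-1=\Big\{\frac1{h(t_i)}-1\Big\}+\frac{w_j-1}{h(t_i)}+\sum_{k\ge1}\frac{t_i^k}{k!\,h(t_i)}\,w_j\psi_j^k .$$
Each term has rank at most one. Their norms sum to $O(\theta n)$ because $\sum_it_i^2=n\theta^2$. Centering the columns does not increase the nuclear norm, so Lemma 2 applies with $\epsilon=O(\theta)$. ∎

We shall use the first Lebedev–Milin inequality (Duren 1983, sec. 5.1) in the following form. For real $y_1,\ldots,y_M$,
$$\log\int_0^1\exp\Big\{\sum_my_m\sqrt2\cos(\pi ms)\Big\}ds\le\frac12\sum_mmy_m^2.\tag{A.2}$$

**Lemma 4.** For fixed $\delta\in(0,1)$, $P(U\ge x,\ R_0\ge\delta x^2)\le\exp\{-(1/2+\delta/10)x^2\}$.

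*Proof.* Lemma 3(a) gives $Ee^{u\xi_m}\le e^{2u^2}$. Averaging over a normal $u$ gives $Ee^{\xi_m^2/16}\le\sqrt2$. By Jensen's and Markov's inequalities, $\sum_{m>M}\rho_m\xi_m^2$ exceeds $\delta x^2/4$ with probability at most $\sqrt2e^{-M\delta x^2/192}$. Fix $M$ so that this is at most $e^{-x^2}$.

On the rest of the event in question,
$$\xi_1^2+2\sum_{m=2}^M\rho_m\xi_m^2\ge(1+\delta/2)x^2 .$$
Because $2\rho_m\le\{1+o(1)\}/m$ for $2\le m\le M$, this implies $\sum_{m\le M}\xi_m^2/m\ge(1+\delta/3)x^2$. By duality, $\sum_my_m\xi_m\ge(1+\delta/8)x$ for some $y$ in a fixed finite net of the ellipsoid $\sum_{m\le M}my_m^2=1$.

For each such $y$, apply Lemma 3(b) with $\psi=\sum_my_m\phi_m$, $w_j=1$, and $A=2B$. The function $\log h$ and its derivative vanish at zero, and its second derivative converges uniformly on $[-A,A]$ to that of its integral analogue. Hence (A.2) gives $\log h(t)\le\{1/2+o(1)\}t^2$. Also $B|t|\le t^2/2$ for $|t|>A$. Thus $\log\mathcal M(\theta\psi)\le\{1/2+o(1)\}x^2$. Chernoff's bound and a union bound finish the proof. ∎

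We next construct the exponential tilt that is adapted to coin flips. The same tilt will be used for every $a$. Functions of vectors act coordinatewise.

**Lemma 5.** There are $\mu=1+O(\theta^2)$ and $b=\theta\psi$, not depending on $a$, such that $\psi_{n+1-j}=-\psi_j$, $\|\psi-\phi_1\|_\infty=O(\theta^2)$, and $\beta_m=\xi_m(\tanh b)$ satisfies
$$\xi_m(b)=\rho_m\beta_m/\mu,\qquad\sum_m\rho_m\beta_m^2=x^2,\qquad(\beta_1-x)^2+\sum_{m\ge2}\beta_m^2=O(x^2\theta^4).$$

*Proof.* Define the matrix $\mathbf B$ by $(\mathbf Bv)_m=\rho_m^{1/2}\xi_m(v)$. Then $\mathbf B\mathbf B^{\rm T}={\rm diag}(\rho_m)$ and $\|\mathbf B^{\rm T}y\|_\infty\le C\|y\|/\sqrt n$. The map
$$N(y)=\mathbf B(\mathbf B^{\rm T}y-\tanh\mathbf B^{\rm T}y)$$
satisfies $\|N(y)\|\le C\|y\|^3/n$. It preserves the vectors supported on odd indices, because the $\phi_m$ with odd $m$ span the antisymmetric vectors.

Consider pairs $(\mu,y')$, where $\mu\in[3/4,5/4]$, $\|y'\|\le x/2$, and $y'$ is supported on odd $m\ge3$. Complete $y'$ to $y$ by setting $y_1=(x^2/\mu^2-\|y'\|^2)^{1/2}\ge x/2$. The continuous map
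$$(\mu,y')\mapsto\Big(1-\frac{N_1(y)}{y_1},\ \Big\{-\frac{N_m(y)}{\mu-\rho_m}\Big\}_{m\ge2}\Big)$$
sends this compact convex set into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\mathbf B\tanh\mathbf B^{\rm T}y=\mu y$, $\mu\|y\|=x$, $\mu=1+O(\theta^2)$, and $\|y'\|=O(x\theta^2)$. Take $b=\mathbf B^{\rm T}y$. The last assertion follows from $\|\tanh b-\theta\phi_1\|_\infty=O(\theta^3)$. ∎

From now on, $b$ and $\psi$ are as in Lemma 5, and $w_j=1/\cosh b_j$. Put
$$\eta_m=\xi_m-\beta_m,\qquad R=\sum_{m\ge2}\rho_m\eta_m^2,\qquad W=\langle b,v-\tanh b\rangle,\qquad d\nu=e^{\langle b,v\rangle}\Big(\prod_jw_j\Big)dP.$$
Lemma 5 gives $\mu W=\sum_m\rho_m\beta_m\eta_m$. Therefore
$$U^2-x^2=2\mu W+\eta_1^2+R,\qquad\mu W=\beta_1\eta_1+O(x\theta^2\sqrt R),\qquad\eta_1^2\le3W^2/x^2+o(1)R.\tag{A.3}$$

The next lemma uses the familiar device of splitting a permutation into independent swaps; see, for example, Dümbgen (1998).

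**Lemma 6.** Suppose that $\Delta\le x$ and $\|\chi\|_\infty\le1/2$. Let $P_\chi$ be the law with density proportional to $e^{\theta\langle\psi+\chi,v\rangle}$. There is a function $f\ge0$, with $f$ and $|f'|$ bounded by an absolute constant, such that uniformly in $\chi$ and in intervals $J$,
$$P_\chi(W/x\in J)=\int_Jf+o(1/x).$$

*Proof.* Put $\epsilon=\max(2\theta,x^{-1/4})$. By Lemma 1,
$$\sum_{|t_i|>\epsilon}t_i^2\le C\Delta/\epsilon^2=o(x^2).$$
Discard these indices, and one more if necessary, to leave an even number $n'=n-o(n)$. On the remaining indices, the empirical variance of $t_i$ is $\{1+o(1)\}\theta^2$. That of $\psi_{\sigma(i)}$ is $1+o(1)$ for every $\sigma$.

Match the remaining indices uniformly at random, independently of $\sigma$. Put $D_{ii'}=(t_i-t_{i'})(\psi_{\sigma(i)}-\psi_{\sigma(i')})=O(\epsilon)$, and let $H$ be the sum of $D_{ii'}^2$ over matched pairs. For independent copies $(X,Z)$ and $(X',Z')$ of a centered pair,
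$$E(X-X')^2(Z-Z')^2=2EX^2Z^2+2EX^2\,EZ^2+4(EXZ)^2\ge2EX^2\,EZ^2.$$
Hence $E(H\mid\sigma)\ge\{1-o(1)\}x^2$.

A given pair is matched with probability $1/(n'-1)$, and two disjoint pairs with probability $1/\{(n'-1)(n'-3)\}$. Thus
$${\rm var}(H\mid\sigma)\le CE(H\mid\sigma)+2E^2(H\mid\sigma)/(n'-3).$$
By Chebyshev's inequality, $H\ge x^2/2$ outside an event of probability $O(x^{-2})$.

Now condition on the matching, on the unordered positions of each matched pair, and on the positions of the discarded indices. This determines $H$. The orientations of the pairs are independent, with probabilities $1/2+O(\epsilon)$. Conditionally, $W$ is a constant plus a sum of independent terms $\pm D_{ii'}/2$, and has variance $\{1/4+o(1)\}H$.

When $H\ge x^2/2$, the Berry–Esseen error is $O(\epsilon/x)$. Let $f$ be the expectation of $\mathbf 1(H\ge x^2/2)$ times the approximating normal density of $W/x$. These densities have variances at least $1/10$, which bounds $f$ and $f'$. ∎

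For $u\in\mathbb R^{n-1}$, define
$$\Phi(u)=\int\exp\Big(u_1W/x+\sum_{m\ge2}u_m\eta_m\Big)d\nu .$$

**Lemma 7.** (a) For each fixed $M$ there is $\delta_M>0$ with the following property. If $u_1=0$, $u$ has at most $M$ nonzero coordinates, and $\|u\|\le\delta_Mx$, then
$$\log\Phi(u)\le1-0.99\Delta+\sqrt{2\Delta}\,\|u\|_1+0.505\|u\|^2 .$$

(b) If $\Delta=O(1)$, then for each fixed finitely supported $u$,
$$\log\Phi(u)=-\Delta+u_2\Gamma+\|u\|^2/2+o(1).$$

*Proof.* Put $\tilde\phi_1=\psi$ and $\tilde\phi_m=\phi_m$ for $m\ge2$. Define
$$\chi=\frac1x\sum_mu_m\tilde\phi_m,\qquad\lambda=\frac{\langle\chi,\tanh b\rangle}{n\theta},\qquad\ell(t,\chi)=\log\Big\{\frac1n\sum_jw_je^{t(\psi_j+\chi_j)}\Big\}.$$
Then $\|\chi\|_\infty\le2\sqrt M\|u\|/x$, $|\lambda|\le2\|\chi\|_\infty$, and
$$\Phi(u)=e^{-\lambda x^2}\,\mathcal M\{\theta(\psi+\chi)\}\prod_jw_j.\tag{A.4}$$

*Step 1. Expansion of $\ell$.* Fix $A$, and let $|t|\le A$. Write $\langle\cdot\rangle_t$ for the average over $j$ with weights proportional to $w_je^{t\psi_j}$. Tilted weights of this form are $n^{-1}\{1+O(|t|+\theta^2)\}$. Also $\sum_j\chi_j=0$ and $n^{-1}\|\chi\|^2=\{1+o(1)\}\|u\|^2/x^2$. Taylor's theorem in $\chi$ gives
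$$\ell(t,\chi)=\ell(t,0)+t\langle\chi\rangle_t+\frac{t^2\|u\|^2}{2x^2}\{1+o(1)+O(|t|)\}.\tag{A.5}$$

The differences $\ell(t,0)-L(t)$ and $\langle\tilde\phi_m\rangle_t-f_m(t)$ tend to zero with their first four derivatives, uniformly in $|t|\le A$ and $m<n$. Indeed, replacing $\psi$ by $\phi_1$ and $w_j$ by $1$ costs $O(\theta^2)$. The midpoint rule is then exact for $\cos(\pi ms)\cos^k(\pi s)$ when $k\le n$, and the remaining terms of the exponential series are negligible. Each derivative of $f_m$ is bounded on $[-A,A]$, uniformly in $m$.

Since $w_je^{\pm\theta\psi_j}=1\pm\tanh b_j$, we have the exact values
$$\ell(\pm\theta,0)=0,\qquad\langle\chi\rangle_{\pm\theta}=\pm\lambda\theta .$$
Interpolate the even function $\ell(\cdot,0)$ at the nodes $\theta,\theta,-\theta,-\theta$, and interpolate $\langle\chi\rangle_t$ at $\theta,-\theta$. The divided differences in the remainders are averages of derivatives. They therefore converge uniformly to those of $L$ and $f_m$ with these nodes moved to zero. For some $k_0=1/2+o(1)$, this yields
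$$\ell(t,0)=k_0(t^2-\theta^2)-(t^2-\theta^2)^2\{q(t)+o(1)\},\tag{A.6}$$
$$t\langle\chi\rangle_t=\lambda t^2+\frac{t(t^2-\theta^2)}x\sum_mu_m\{g_m(t)+o(1)\}.\tag{A.7}$$

*Step 2. Proof of (a).* Let $\sum'$ denote summation over $|t_i|\le A$. Combine (A.1), with $B=2$, and (A.4)–(A.7). Using $\sum_i(t_i^2-\theta^2)=0$, we obtain
$$\begin{aligned}\log\Phi(u)\le{}&o(1)-\sum{}'(t_i^2-\theta^2)^2\{q(t_i)+o(1)\}+\sum_m\frac{u_m}x\sum{}'t_i(t_i^2-\theta^2)\{g_m(t_i)+o(1)\}\\&+\frac{\|u\|^2}2\Big\{1+o(1)+O\Big(x^{-2}\sum{}'|t_i|^3\Big)\Big\}+\sum_{|t_i|>A}\{2|t_i|-k_0(t_i^2-\theta^2)-\lambda t_i^2\}.\end{aligned}\tag{A.8}$$
Take $A=2000$, and take $\delta_M$ small enough that $2\|\chi\|_\infty\le0.001$. Each term of the last sum is then at most $-0.4975t_i^2$. By Lemma 1, this is at most $-0.995$ times the contribution of $i$ to $\Delta$.

Next, $\sum'(t_i^2-\theta^2)^2\le C\Delta$. By Cauchy–Schwarz and Lemma 1, the coefficient of $u_m$ has modulus at most $\{\sqrt2+o(1)\}\sqrt\Delta$ for $m\ge2$. Finally,
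$$\sum{}'|t_i|^3\le\theta^2\sum{}'|t_i|+\sum{}'|t_i||t_i^2-\theta^2|\le\theta x^2+Cx\sqrt\Delta .$$
The cubic error in (A.8) is thus at most $o(\|u\|^2)+C\delta_M\|u\|\sqrt\Delta$. Decreasing $\delta_M$ proves (a).

*Step 3. Proof of (b).* If $\Delta=O(1)$, Lemma 1 allows us to fix $A\ge\max_i|t_i|$. We check the condition for equality in Lemma 3(b).

Put $K_j(t)=w_je^{t(\psi_j+\chi_j)-\ell(t,\chi)}$, and interpolate it at $0,\theta,-\theta$. A quadratic has the same average over the $t_i$ as over $\pm\theta$. Hence
$$c_j=\frac{K_j(\theta)+K_j(-\theta)}2+O\Big(\frac1n\sum_i|t_i||t_i^2-\theta^2|\Big).$$
The error is $O(x/n)$ by Cauchy–Schwarz. Since $\theta\|\chi\|_\infty=O(n^{-1/2})$ and $\sum_j\chi_j=0$, we have $\ell(\pm\theta,\chi)=O(x/n)$. The first term is therefore
$$\cosh(\theta\chi_j)+\tanh b_j\,\sinh(\theta\chi_j)+O(x/n)=1+O(x/n).$$
So $\|\mathbf c-\mathbf 1\|=O(\theta)$, and (A.8) holds with equality.

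The coefficient of $u_2$ is $\Gamma+o(1)$. For $m\ne2$ we have $|g_m(t)|\le C|t|$, and
$$\frac1x\sum_it_i^2|t_i^2-\theta^2|\le\frac Cx(\Delta+\theta^2\sqrt{n\Delta})\to0 .$$
The other linear terms thus vanish in the limit, as does the cubic error. ∎

### Proof of Theorem 1

*Step 1. Change of measure.* Let $\delta\le10^{-3}$ be an absolute constant, chosen in Step 2. Define
$$\mathcal E=\{U\ge x,\ \xi_1>0,\ R_0<\delta x^2\},\qquad\Lambda=\sum_j(b_j\tanh b_j-\log\cosh b_j).$$
Reversing the order of $v$ preserves $U$ and $R_0$ and changes the sign of $\xi_1$. Lemma 4 therefore gives
$$P(U\ge x)=2e^{-\Lambda}\int_{\mathcal E}e^{-W}d\nu+O\big(e^{-(1/2+\delta/10)x^2}\big).\tag{A.9}$$

With $s_j=\tanh b_j$, we have $\Lambda=\sum_j(s_j^2/2+s_j^4/12)+O(n\theta^6)$. Lemma 5 gives $\sum_js_j^2=x^2+O(n\theta^6)$ and $\sum_js_j^4=3n\theta^4/2+O(n\theta^6)$. Thus
$$\Lambda=x^2/2+x^4/(8n)+O(x^6/n^2).\tag{A.10}$$

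On $\mathcal E$ we have $R\le2\delta x^2$ and $\xi_1\ge(1-\delta)x$, so $W\ge-2\delta x^2$ by (A.3). If $W<0$, then (A.3) also gives $2\mu|W|\le6\delta|W|+\{1+o(1)\}R$. Hence $W\ge-0.505R$, and
$$-W+(|W|+R)/100\le0.525R\quad\text{on }\mathcal E.\tag{A.11}$$

*Step 2. A uniform bound.* For an interval $J$ of length at most one, let $\nu_J$ be the measure $x\nu$ restricted to $\{W\in J\}$. For $u$ as in Lemma 7(a),
$$\int e^{\sum_mu_m\eta_m}d\nu_J=x\,\Phi(u)P_\chi(W\in J)\le Ce^{-0.98\Delta+\sqrt{2\Delta}\|u\|_1+0.505\|u\|^2}.\tag{A.12}$$
Here we used Lemma 6 if $\Delta\le x$, and $x\le100e^{\Delta/100}$ otherwise.

We first treat the high frequencies. There is an absolute constant $C_0$ such that $\int e^{u\eta_m}d\nu_J\le Ce^{C_0u^2}$ for every real $u$ and every $m\ge2$. This follows from (A.12) when $|u|\le\delta_1x$. Otherwise it follows from Lemma 3(a) and $|\beta_m|\le x$.

Averaging over $u\sim N\{0,1/(4C_0)\}$ gives $\int e^{\eta_m^2/(8C_0)}d\nu_J\le C$. Put $R_{>M}=\sum_{m>M}\rho_m\eta_m^2$. By Jensen's inequality, for every $M$,
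$$\int\exp\{MR_{>M}/(24C_0)\}\,d\nu_J\le C.\tag{A.13}$$

We now treat the low frequencies. Fix $M\ge288C_0$, and then fix $\delta\le\min(10^{-3},\delta_M^2/8)$. Let $u_m\sim N(0,1.1\rho_m)$, $2\le m\le M$, be independent. On $\mathcal E$,
$$e^{0.55(R-R_{>M})}\le2E_u\big\{e^{\sum_mu_m\eta_m}\mathbf 1(\|u\|\le\delta_Mx)\big\}.$$
Indeed, the exponential factor shifts the mean of $u$ to a vector of norm at most $\sqrt R\le\delta_Mx/2$.

Insert (A.12) and evaluate the normal integrals. The coefficient of $\Delta$ in the resulting exponent is
$$-0.98+\sum_{m=2}^M\frac{1.1\rho_m}{1-1.111\rho_m}\le-0.98+1.15\sum_{m\ge2}\frac1{m^2-1}<-0.1 .$$
Thus $\int_{\mathcal E}e^{0.55(R-R_{>M})}d\nu_J\le Ce^{-\Delta/10}$.

Hölder's inequality with exponents $22/21$ and $22$, together with (A.13), gives $\int_{\mathcal E}e^{0.525R}d\nu_J\le Ce^{-\Delta/11}$. Use (A.11) and sum over the intervals $J=[k,k+1)$, $k\in\mathbb Z$, to obtain
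$$x\int_{\mathcal E}e^{-W+(|W|+R)/200}\,d\nu\le Ce^{-\Delta/11}.\tag{A.14}$$
Put $\Psi=2e^{-\Lambda}/(x\sqrt\pi)$. Since $\Delta\le x^2$, (A.9), (A.10), and (A.14) imply
$$P(U\ge x)\le Ce^{-c\Delta}\Psi.\tag{A.15}$$

*Step 3. The limit.* Consider a subsequence of columns along which $\Delta\to\Delta_0<\infty$ and $\Gamma\to\Gamma_0$. Fix a finitely supported $u$ with $u_1=0$, and let $\chi$ be as in Lemma 7.

By Lemma 7(b), the moment generating function of $W/x$ under $P_\chi$ converges to that of $N(0,1)$. The functions $f$ in Lemma 6 are uniformly Lipschitz, so $f(0)\to(2\pi)^{-1/2}$. For each fixed interval $J$ of length $|J|\le1$, it follows that
$$\int e^{\sum_mu_m\eta_m}d\nu_J\to\frac{|J|}{\sqrt{2\pi}}\,e^{-\Delta_0+u_2\Gamma_0+\|u\|^2/2}.$$
This identifies the limit of every finite set of the $\eta_m$, $m\ge2$. The remaining ones are negligible, since (A.13) gives $\int R_{>M}\,d\nu_J\le C/M$ for all $M$.

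Consequently the image of $x\nu$ under $(W,R)$ converges vaguely to the product of $e^{-\Delta_0}(2\pi)^{-1/2}dw$ and the law of
$$R_\infty=\frac{(Z_2+\Gamma_0)^2}4+\sum_{m\ge3}\frac{Z_m^2}{m^2},$$
where the $Z_m$ are independent standard normal variables.

When $(W,R)$ is bounded, the restrictions $\xi_1>0$ and $R_0<\delta x^2$ hold for large $n$, and $U^2-x^2=2W+R+o(1)$ by (A.3). The limit measure does not charge the line $2w+r=0$, and (A.14) supplies uniform integrability. Therefore
$$x\int_{\mathcal E}e^{-W}d\nu\to\frac{e^{-\Delta_0}}{\sqrt{2\pi}}\,Ee^{R_\infty/2}=\frac{e^{-\Delta_0+\Gamma_0^2/6}}{\sqrt\pi},$$
where we used $\prod_{m\ge2}(1-m^{-2})=1/2$. The same argument applies with $U>x$ in place of $U\ge x$.

*Step 4. Conclusion.* Subsequences with $\Delta\to\infty$ are covered by (A.15) and $\Gamma^2\le2\Delta$. Hence (2.4) and (2.5) hold with $\Psi$ in place of $P_{\rm Rad}(x)$.

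A sample from Rad has mean $O_P(n^{-1/2})$. After standardization, $\max_i|a_i^2-1|=O_P(n^{-1/2})$, so $\Delta=O_P(\theta^4)$. Bounded convergence gives $P_{\rm Rad}(x)\sim\Psi$. Together with (A.10), this proves the theorem. ∎

### Proof of Theorem 2

Let $T$ be the largest value of $U$ among the auxiliary columns. By (B1) and (B2), $T$ is independent of the data. Thus
$$\alpha(F,G)=EP_F(T),\qquad P(T\le x)=\{1-P_G(x)\}^d .$$

Call a sequence $x$ *critical* if $x^2\sim2\log d$. By (B3), Theorem 1 applies to such sequences. Given $K_n\to\infty$ with $K_n=d^{o(1)}$, (2.3) and a diagonal argument provide critical sequences $x_-<x_+$ such that
$$P_{\rm Rad}(x_-)\ge K_n/d,\qquad P_{\rm Rad}(x_+)\le1/(K_nd).\tag{A.16}$$
An asymptotic inequality that holds along every critical sequence holds uniformly on $[x_-,x_+]$.

**Lemma 8.** Suppose that the hypotheses below hold along every critical sequence.

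(a) If $P_G\ge cP_{\rm Rad}$ and $P_F\le\{\varrho+o(1)\}P_G$ for a constant $\varrho$, then $\limsup d\,\alpha(F,G)\le\varrho$.

(b) If $P_F\ge cP_{\rm Rad}$ and $P_F\ge\{1+o(1)\}\varrho_nP_G$ with $\varrho_n=d^{o(1)}$, then
$$\liminf P\{dP_F(T)\ge s\varrho_n\}\ge e^{-s}\quad\text{for all }s>0,\qquad\liminf d\,\alpha(F,G)/\varrho_n\ge1 .$$

*Proof.* (a) Take $K_n=(\log d)^2$. Then $P(T<x_-)\le e^{-cK_n}=o(1/d)$. By Corollary 1, $P_F(x_+)=o(1/d)$. The event $x_-\le T\le x_+$ contributes at most $\{\varrho+o(1)\}EP_G(T)\le\{\varrho+o(1)\}/(d+1)$.

(b) Fix $s'>s$, and put $x=\inf\{y:P_F(y)\le s'\varrho_n/d\}$. By (A.16) with a suitable $K_n$ and Corollary 1, $x$ is critical. The last assertion of Theorem 1 shows that the jump of $P_F$ at $x$ is $o\{P_{\rm Rad}(x)\}$. So $P_F(x)\sim s'\varrho_n/d$.

It follows that $P(T\le x)\ge e^{-s'}-o(1)$, and on this event $dP_F(T)\ge s\varrho_n$. Let $s'$ decrease to $s$. The second claim follows by integrating over $s$ and using Fatou's lemma. ∎

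We now prove the theorem. By (2.2), the values of $\Delta(a,x)$ along any two critical sequences agree up to absolute constant factors.

If $\Delta\{z,(2\log d)^{1/2}\}\to0$ in probability, then (2.4) gives $P_G\sim P_{\rm Rad}$ along critical sequences. Corollary 1 and Lemma 8(a), applied to an arbitrary sequence of laws $F$, show that $G$ is valid.

Otherwise, along a subsequence,
$$P_G/P_{\rm Rad}\le Ee^{-2\Delta/3}+o(1)\le1-c$$
for all critical sequences. Lemma 8(b) with $F={\rm Rad}$ shows that $G$ is not valid. This proves (a).

Step 4 in the proof of Theorem 1 verifies the criterion for Rad, and the bound on $E(V)$ follows by summation. By (A.16), $T\in[x_-,x_+]$ with probability tending to one. This gives the order of $C_d$ and proves (b).

For (c), condition on $T\in[x_-,x_+]$. The null predictors are selected independently, with probabilities at most $(1+\epsilon_n)P_{\rm Rad}(T)$, where $\epsilon_n\to0$. By quantile coupling, $P_{\rm Rad}(T)\le u_*$, the minimum of $d$ independent uniform variables.

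By Scheffé's lemma, the laws of $d\,u_*$ and $(1+\epsilon_n)d\,u_*$ both converge in total variation to the standard exponential law. Hence, for $r\le p_0$,
$$P(V\ge r)\le P\{{\rm Bin}(p_0,u_*)\ge r\}+o(1)=\prod_{l=1}^d\Big(1-\frac r{p_0+l}\Big)+o(1).$$
The equality is the calculation made by ZLLZ in the exchangeable case. Each factor is at most $1-r/(p+d)$, and the case $r>p_0$ is trivial. ∎

### Proof of Theorem 3

(a) Let $Q$ be the quantile function of $G$. It is nonconstant on at least one of $(0,1/2)$ and $(1/2,1)$. After a change of sign if necessary, there are continuity points $0<s_1<s_2<1/2<s_3<1$ with $Q(s_1)<Q(s_2)$.

By Hoeffding's inequality, outside an event of probability at most $6e^{-cn}$, the sample quantiles satisfy
$$\frac{\widehat Q(s_2)-\widehat Q(s_1)}{\widehat Q(s_3)-\widehat Q(s_1)}\ge c>0 .$$
This ratio is unchanged by standardization. If $a\in\mathcal S_n$ and $n^{-1}\sum_i(|a_i|-1)^2\to0$, then the empirical law of $a$ tends to Rad and the ratio tends to zero. Thus $\sum_i(|a_i|-1)^2\ge c'n$ outside the exceptional event.

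By (2.2), $\Delta\ge c\theta^4\sum_i(|a_i|-1)^2$. Applying (2.5) both on and off the exceptional event gives, along critical sequences,
$$P_G(x)\le C\big(e^{-cx^4/n}+e^{-cn}\big)P_{\rm Rad}(x).$$
For sufficiently small $c_G$, Lemma 8(b) therefore applies with $F={\rm Rad}$ and $\varrho_n=\exp\{3c_G(\log d)^2/n\}$. Here $\varrho_n\to\infty$ and $\varrho_n=d^{o(1)}$.

Letting $s$ decrease to zero shows that $dP_{\rm Rad}(T)\ge\varrho_n^{2/3}$ with probability tending to one. This proves the first claim. Under the additional assumptions, $V$ given $T$ is binomial with mean $p_0P_{\rm Rad}(T)$. Chebyshev's inequality proves the second claim.

(b) Along a critical sequence, $n\theta^4\to4\tau$. A finite fourth moment implies that a standardized sample has $\max_i|a_i|=o_P(n^{1/4})$, so $\max_i|t_i|=o_P(1)$. The values of $q(0)$ and $g_2(0)$ and the law of large numbers give, in probability,
$$\Delta\to\tau(\kappa-1)/4,\qquad\Gamma^2\to\tau\gamma^2/2 .$$
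By (2.4) and bounded convergence, $P_G(x)/P_{\rm Rad}(x)\to e^{-\tau\iota(G)}$. The same holds for $F$. The two parts of Lemma 8 now give the limit of $d\,\alpha(F,G)$.

For the supremum over $F$, Corollary 1 and Lemma 8(a) give the upper bound $e^{\tau\iota(G)}$. It is attained in the limit by $F={\rm Rad}$. ∎
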